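# Generalised Fisher Matrices with Log-Concave Priors: the Worst-Case Error for Additive Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised Fisher matrix of Heavens et al. (2014) allows for gaussian errors in $M$ independent variables by marginalising over their true values with a flat prior. A broad gaussian prior changes it only at order $\epsilon^2$, where $\epsilon$ is the ratio of error to prior width, and the flat-prior result was expected to survive any broad prior. We determine how far this is true for log-concave priors. We treat models that are linear in the latent variables, with slopes, error covariance and prior independent of the parameters. For every $M$, every error covariance and every prior covariance, we find the largest correction, over priors and parameter directions, to within universal constant factors.

As a fraction of the information that the flat prior gives up, the correction averaged over directions is at most a constant times $\epsilon$, however large $M$ is. If $\epsilon$ is the same in all directions, the worst case for $k$ parameters is of order $\min(1,\epsilon\sqrt{M/k})$ per parameter. In an explicit example the true information is twenty times the forecast, where a gaussian prior of the same covariance changes it by one per cent. The upper bounds come from an inequality for the Fisher information of a log-concave vector in gaussian noise, which contains the slicing theorem of convex geometry as a special case.

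## 1 Introduction

Fisher matrices are the usual way of predicting what an experiment will measure before it has taken any data (Tegmark, Taylor & Heavens 1997). Heavens et al. (2014, hereafter H14; see also Heavens 2016) extended them to data $(X,Y)$ in which the mean $\mu$ of $Y$ depends on the true value $x$ of $X$, and both parts have gaussian errors. On linearising $\mu$, with $\mathsf T=\partial\mu/\partial x$, and marginalising over $x$ with a flat prior, the covariance of $Y$ is replaced by

$$\mathsf R=\mathsf C_{YY}-\mathsf C_{XY}^T\mathsf T^T-\mathsf T\mathsf C_{XY}+\mathsf T\mathsf C_{XX}\mathsf T^T. \tag{1}$$

No real population has a flat distribution. In their Appendix B, H14 recover their result from a gaussian prior much wider than the errors, and compute the leading correction. They anticipate the same limit for every broad prior. The question we address is how broad a prior has to be.

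Some condition on shape is needed. A prior made of two distant spikes has a large variance, yet the data then reveal $x$ almost exactly. We assume that the prior is log-concave, meaning that $-\ln p(x)$ is convex. This includes gaussians, exponentials, top-hats, and their restrictions to any convex allowed region. The components of $x$ may be dependent, and the prior may have sharp edges. Its own Fisher information can therefore be infinite, and an expansion in the error variance is not available.

The effect of the parent distribution on fits has been studied at length, mostly with gaussians or gaussian mixtures (Gull 1989; Kelly 2007; March et al. 2011; Bartlett & Desmond 2023). For log-concave priors, Aras et al. (2019) give Cramér–Rao bounds that need no smoothness.

The closest mathematical results are of two kinds. Eldan & Klartag (2008) bound $\int|\nabla p|$ by a constant times $M$ for unit covariance (see also Eskenazis, Giannopoulos & Tziotziou 2026). This shows that the correction is small when $\epsilon\ll1/M$. The slicing theorem (Klartag & Lehec 2024) and its sharp form (OpenAI 2026b) bound the entropy that the errors add by a constant per variable, but the constant does not vanish with $\epsilon$. We give a single bound that covers both regimes and all those between, for arbitrary covariances, together with matching examples. To our knowledge this bound is new. It draws on two recent advances: the third-moment bound of Letwin (2026), and the moment-map calculation by which OpenAI (2026a) proved the logarithmic Brunn–Minkowski inequality.

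In §2 we derive the exact Fisher matrix and state the bounds. In §3 we construct the priors that attain them, and §4 concludes. The appendices prove the underlying inequalities. A reader who wants only the size of the correction will find it in equations (4) and (6).

## 2 Formalism for a General Prior

We keep the main notation of H14. Angle brackets denote expectations, and $\preceq$ is the usual order on symmetric matrices. We write $\gamma_\Omega$ for the centred gaussian density of covariance $\Omega$, and $\xi$ for a standard gaussian vector. For a density $q$, let

$$\mathsf J(q)=\int\frac{\nabla q\,\nabla q^T}{q}$$

be its Fisher matrix under translation. We use freely the fact that adding independent noise, or passing to a function of the data, cannot increase Fisher information.

### 2.1 The Exact Fisher Matrix

The model is

$$X=x+e_X,\qquad Y=\mathsf Tx+m(\theta)+e_Y. \tag{2}$$

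The latent vector $x\in\mathbb R^M$ has density $p$ and covariance $\Sigma$. The errors are independent of $x$ and jointly gaussian, with zero mean and any positive-definite covariance $\mathsf C$. The parameters enter only through the smooth function $m$. The linearisation of H14 is then exact, so the prior is the only source of discrepancy. Their forecast is

$$\mathsf F^{(0)}_{\alpha\beta}=m_{,\alpha}^T\mathsf R^{-1}m_{,\beta}.$$

The residual $r=Y-\mathsf TX$ is gaussian, with mean $m$ and covariance $\mathsf R$. Define

$$\mathsf K=(\mathsf C_{XY}-\mathsf C_{XX}\mathsf T^T)\mathsf R^{-1},\qquad \mathsf A^{-1}=\mathsf C_{XX}-\mathsf K\mathsf R\mathsf K^T .$$

As in H14, $\mathsf A$ is the precision with which the data determine $x$ at fixed $\theta$. We have $X-\mathsf Kr=x-\mathsf Km+e$, where $e=e_X-\mathsf K(e_Y-\mathsf Te_X)$ has covariance $\mathsf A^{-1}$ and is independent of $r$ and $x$. The likelihood therefore factorises:

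$$L=\gamma_{\mathsf R}(r-m)\;q(X-\mathsf Kr+\mathsf Km),\qquad q=p*\gamma_{\mathsf A^{-1}}. \tag{3}$$

Adding the information from the two factors gives

$$\mathsf F_{\alpha\beta}=\mathsf F^{(0)}_{\alpha\beta}+v_\alpha^T\mathsf D\,v_\beta,\qquad v_\alpha=\mathsf A^{1/2}\mathsf Km_{,\alpha},\qquad \mathsf D=\mathsf A^{-1/2}\mathsf J(q)\mathsf A^{-1/2}. \tag{4}$$

The matrix $\mathsf D$ is the covariance of $\langle\mathsf A^{1/2}e\mid x+e\rangle$, so $0\preceq\mathsf D\preceq\mathsf I$. If $x$ were known, the Fisher matrix $\mathsf F^{*}$ would be given by (4) with $\mathsf D=\mathsf I$. Thus $\mathsf F^*-\mathsf F^{(0)}$ is the information that the flat prior gives up, and $\mathsf D$ is the fraction of it that the true prior restores.

Let $d_1\ge\dots\ge d_M$ be the eigenvalues of $\mathsf D$. For $k$ parameters with linearly independent $v_\alpha$,

$$\mathrm{Tr}\left[(\mathsf F^*-\mathsf F^{(0)})^{-1}(\mathsf F-\mathsf F^{(0)})\right]\le d_1+\dots+d_k. \tag{5}$$

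Equality holds when the $v_\alpha$ span the leading eigenvectors. A suitable $m(\theta)$ achieves this whenever $\mathsf K$ has rank $M$.

### 2.2 The Size of the Correction

Let $\epsilon_1^2\ge\dots\ge\epsilon_M^2$ be the eigenvalues of $\Sigma^{-1}\mathsf A^{-1}$, the matrix in which H14 expand. The $\epsilon_i$ are the ratios of error to prior width along the principal directions. Both they and the $d_i$ are unchanged by invertible linear changes of $x$. A gaussian prior has $d_i=\epsilon_i^2/(1+\epsilon_i^2)$. Our main result gives the worst case.

**Theorem 1.** *Fix positive-definite $M\times M$ matrices $\Sigma$ and $\mathsf A$, and an integer $1\le k\le M$. Then*

$$\frac{\Delta_k}{300}\le\sup_p\,(d_1+\dots+d_k)\le400\,\Delta_k,\qquad \Delta_k=\min_{0\le j\le k}\Bigg[j+\Big(M\sum_{i=j+1}^k\epsilon_i^2\Big)^{1/2}\Bigg], \tag{6}$$

*where the supremum is over log-concave densities with covariance $\Sigma$. For $k=1$, every such density also satisfies $d_1\le2\sqrt{M+1}\,\epsilon_1$.*

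The lower bound is proved in §3, and the last statement in Appendix A. The upper bound follows from the next inequality, which is proved in Appendix B.

**Theorem 2.** *For every log-concave density $p$ on $\mathbb R^M$ with covariance $\Sigma$, and every positive-definite $\Omega$,*

$$\mathrm{Tr}\left[\Omega\,\mathsf J(p*\gamma_\Omega)\right]\le400\sqrt{M\,\mathrm{Tr}(\Omega\Sigma^{-1})}. \tag{7}$$

*Proof of the upper bound in (6).* Choose coordinates with $\mathsf A=\mathsf I$. Let $\Pi$ be an orthogonal projector, and put $\Omega=\Pi+\eta(\mathsf I-\Pi)$ with $0<\eta<1$. Since $\Omega\preceq\mathsf I$, we have $\mathsf D\preceq\mathsf J(p*\gamma_\Omega)$. Applying (7) and letting $\eta\to0$ gives

$$\mathrm{Tr}(\Pi\mathsf D)\le400\sqrt{M\,\mathrm{Tr}(\Pi\Sigma^{-1})}. \tag{8}$$

Diagonalise the quadratic form $\Sigma^{-1}$ on the span of the leading $k$ eigenvectors of $\mathsf D$. By interlacing, its $i$th largest eigenvalue there is at most $\epsilon_i^2$. Use $\mathsf D\preceq\mathsf I$ on the first $j$ of these directions, and (8) on the other $k-j$. ∎

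Taking $k=M$ and $j=0$ shows that the average of $v^T\mathsf Dv$ over unit vectors is at most 400 times the root-mean-square $\epsilon_i$. In this sense the expectation of H14 is correct, uniformly in $M$. If all the $\epsilon_i$ equal $\epsilon$, then

$$\Delta_k/k=\min\left(1,\epsilon\sqrt{M/k}\right).$$

The correction is then small for every log-concave prior and every direction if and only if $\epsilon\sqrt M$ is small.

Theorem 2 also controls the posterior of $x$ at fixed $\theta$. By Bayes' theorem, its mean Kullback–Leibler divergence from the flat-prior posterior is $h(q)-h(p)$, where $h$ is the entropy. De Bruijn's identity and (7) give

$$h(p*\gamma_\Omega)-h(p)=\frac12\int_0^1\mathrm{Tr}\left[\Omega\,\mathsf J(p*\gamma_{t\Omega})\right]dt\le400\sqrt{M\,\mathrm{Tr}(\Omega\Sigma^{-1})}. \tag{9}$$

For $\Omega=\Sigma$ this yields $h(p)\ge h(\gamma_\Sigma)-400M$, which is the entropy form of the slicing theorem, with a poor constant.

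## 3 Example Application

### 3.1 Gaussian Modes and their Total Power

Let $u$ consist of $n\ge0$ independent standard gaussian amplitudes, and let $E$ be an independent unit exponential variable. Take as a further latent variable the total power

$$t=\frac{|u|^2/2+E}{s},\qquad s^2=1+\frac n2. \tag{10}$$

The density of $(t,u)$ is proportional to $e^{-st}$ on the convex set $st\ge|u|^2/2$, so it is log-concave. Its covariance is the identity, and shows no sign of the relation between $t$ and $u$.

**Lemma 1.** *Take the prior (10), with $\mathsf A^{-1}$ diagonal, equal to $\epsilon^2$ for $t$ and at most $\epsilon^2$ for each $u_i$. Then*

$$\mathsf D_{tt}\ge\frac{s^2\epsilon^2}{1+3s^2\epsilon^2}\qquad\text{and}\qquad\mathsf D_{tt}\ge\frac{\min(1,s\epsilon)}{37}. \tag{11}$$

*Proof.* By adding noise we may suppose that all the error variances equal $\epsilon^2$. Let $(t',u')$ be the noisy variables and put $\hat u=\langle u\mid u'\rangle$. Consider the statistic

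$$st'-\tfrac12|\hat u|^2=E+\nu,\qquad \nu=\hat u\cdot(u-\hat u)+\tfrac12|u-\hat u|^2+s(t'-t).$$

The vectors $\hat u$ and $u-\hat u$ are independent gaussians. Their components have variances $1-b$ and $b$, where $b=\epsilon^2/(1+\epsilon^2)$. Hence

$$\mathrm{Var}\,\nu=n(b-b^2/2)+s^2\epsilon^2\le3s^2\epsilon^2\equiv\omega^2,$$

and $\nu$ is independent of $E$.

Let $J$ be the translation information of $E+\nu$. A shift of $t$ moves the statistic $s$ times as far, so $\mathsf D_{tt}\ge s^2\epsilon^2J=\omega^2J/3$. The Cramér–Rao inequality gives $J\ge1/(1+\omega^2)$. This proves the first bound, and also the second when $\omega\ge1$.

Now let $g$ and $g_0$ be the densities of $E+\nu$ and $\nu$. They satisfy $g'=g_0-g$ and $g\le1$, so

$$1+J=\int\frac{g_0^2}{g}\ge\int g_0^2\ge\frac{9}{64\,\omega}.$$

The last step holds because, by Chebyshev's inequality, $g_0$ has mass at least $3/4$ in an interval of length $4\omega$. For $\omega\le1$ we have $J\ge1/2$, so $3J\ge1+J$. Therefore $\mathsf D_{tt}\ge\omega/64\ge s\epsilon/37$. ∎

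Suppose that two instruments measure the same $M=n+1$ quantities, with independent errors $\sigma_X$ and $\sigma_Y$. Let the second have an unknown zero point $\theta$ in its power channel. Then $\mathsf T=\mathsf I$ and $\epsilon^{-2}=\sigma_X^{-2}+\sigma_Y^{-2}$, and equations (4) and (11) give

$$\frac{\mathsf F}{\mathsf F^{(0)}}\ge1+\frac{\sigma_X^2}{\sigma_Y^2}\,\frac{(M+1)\epsilon^2}{2+3(M+1)\epsilon^2}.$$

For $\sigma_X=0.1$, $\sigma_Y=0.01$ and $M=10^4$, the ratio exceeds 20. A gaussian prior with the same covariance gives 1.01. By taking $M$ large, the ratio can be made arbitrarily large while both errors are arbitrarily small compared with the prior width.

### 3.2 Arbitrary Covariances

We now prove the lower bound in (6). Choose coordinates in which $\Sigma=\mathsf I$ and $\mathsf A^{-1}=\mathrm{diag}(\epsilon_i^2)$. We first find $a_1,\dots,a_k>0$ such that the products $a_i\epsilon_i$ are non-increasing and at most 1, with

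$$\sum_{i\le k}a_i^2\le M,\qquad Z\equiv\sum_{i\le k}a_i\epsilon_i\ge\frac{\Delta_k}{2}.$$

If $\sum_{i\le k}\epsilon_i^{-2}\le M$, take $a_i=1/\epsilon_i$, so that $Z=k\ge\Delta_k$.

Otherwise take $a_i=\min(1/\epsilon_i,\lambda\epsilon_i)$, with $\lambda$ chosen so that $\sum a_i^2=M$. Let $j$ be the number of $i\le k$ with $\lambda\epsilon_i^2\ge1$, and put $Q=\sum_{j<i\le k}\epsilon_i^2$. Then $Z=j+\lambda Q$. Since $a_i\le\lambda\epsilon_i$, we also have $M\le\lambda Z$. Hence $MQ\le Z^2$, and $\Delta_k\le j+\sqrt{MQ}\le2Z$.

For each $i\le\lceil k/2\rceil$, make $x_i$ the total power (10) of $n_i=\lfloor a_i^2/2\rfloor$ modes. Take these modes from disjoint sets of coordinates with index above $\lceil k/2\rceil$. There are enough of them, since $\sum n_i\le\lfloor M/2\rfloor$, and their errors are at most $\epsilon_i$. Make the blocks independent, and let any unused coordinates be independent standard gaussians.

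This prior is log-concave with unit covariance, and $s_i^2=1+n_i/2\ge a_i^2/4$. Lemma 1 gives

$$d_1+\dots+d_k\ge\sum_{i\le\lceil k/2\rceil}\mathsf D_{ii}\ge\frac1{74}\sum_{i\le\lceil k/2\rceil}a_i\epsilon_i\ge\frac{Z}{148}\ge\frac{\Delta_k}{296}.\qquad∎$$

## 4 Conclusions

We have found, to within universal factors, the largest correction that a log-concave parent distribution can make to the generalised Fisher matrix for the model (2). In this model the flat-prior forecast never overstates the information. The fractional correction in a typical direction is at most of first order in $\epsilon$, independently of the number of latent variables, and this order cannot be improved. In particular directions the correction can be of order unity once $\epsilon\sqrt M$ is.

The growth with $M$ requires many variables to be coupled. If the data split into independent objects, $\mathsf D$ is block diagonal and Theorem 1 applies to each block. An example is a sample of independent supernovae with exact redshifts and fixed standardisation coefficients, where each block holds one colour and one stretch.

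The constants 300 and 400 have not been optimised, so (6) is mainly a statement about scaling. Our upper bounds do not cover parameter-dependent slopes or models that are nonlinear in $x$.

## Appendix A: Proof that $d_1\le2\sqrt{M+1}\,\epsilon_1$

This appendix treats a single direction, as preparation for Appendix B. Primes denote derivatives, so that $V''$ is a Hessian.

The test fields, tensor estimate and density statement in Lemma A1 are those of OpenAI (2026a), who work with even potentials. See Liu, Sun & Xiong (2026) for the centred setting, and Han & Zhu (2026) for another derivation of the tensor estimate. We claim no novelty for that calculation, and give it in the form we need.

We use two known results.

1. *The moment map.* Let $e^{-V}$ be a centred probability density on $\mathbb R^n$, $n\ge2$, with $V$ smooth and $V''\succeq c\,\mathsf I$ for some $c>0$. There is a smooth $\varphi$, with $0\prec\varphi''\preceq(4/c)\mathsf I$, whose gradient is a diffeomorphism of $\mathbb R^n$ carrying $e^{-\varphi}$ to $e^{-V}$. Existence is due to Cordero-Erausquin & Klartag (2015) and the Hessian bound to Klartag (2013). For this whole-space form see Liu et al. (2026, §3.1).
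2. *Self-adjointness.* On a complete Riemannian manifold with a smooth positive weight, every power of the weighted Laplacian is essentially self-adjoint on $C_c^\infty$ (Chernoff 1973).

**Lemma A1.** *Let $e^{-V}$ be a probability density on $\mathbb R^n$, $n\ge2$, with covariance $\Sigma$. Suppose that $V$ is smooth and that $V''$ lies between two positive multiples of $\mathsf I$. If $U$ is smooth and $-V''\preceq U''\preceq V''$, then for every vector $a$,*

$$\left|\langle(\Sigma a)\cdot\nabla U\rangle-\mathrm{Cov}(U,a\cdot x)\right|\le\sqrt{n\,a^T\Sigma a}.$$

*Proof.* Centre the density, and put $\tau=\varphi''\circ(\nabla\varphi)^{-1}$. Repeated indices are summed. Let $\partial_j^*=V_j-\partial_j$ be the adjoint of $\partial_j$, so that $\partial_k\partial_j^*=\partial_j^*\partial_k+V_{jk}$. Integration by parts against $e^{-\varphi}$ gives the identity (Fathi 2019)

$$\partial_j^*\tau_{ij}=x_i. \tag{A1}$$

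The tensor $\tau_{ka}\partial_a\tau_{ij}$ is the third derivative of $\varphi$, so it is totally symmetric. Let

$$\mathcal Lg=\partial_i^*(\tau_{ij}g_j)=x_ig_i-\tau_{ij}g_{ij}.$$

For $g\in C_c^\infty$ define

$$P=\tau g'',\qquad H=P\tau,\qquad W_i=\partial_j^*H_{ij},\qquad w=\partial_i^*W_i .$$

Expanding with (A1) and the total symmetry,

$$W_i=\tau_{ij}\left(g_{jb}x_b-g_{ab}\,\partial_j\tau_{ab}-\tau_{ab}g_{abj}\right)=\tau_{ij}\,\partial_j(\mathcal L-1)g .$$

Hence $w=\mathcal L(\mathcal L-1)g$.

*The tensor estimate.* Write $W'_{ik}=\partial_kW_i$, and put $\mathcal V=\langle\mathrm{Tr}(V''H\tau^{-1}H)\rangle$. We claim that

$$\mathcal V\le\langle\mathrm{Tr}(W'^2)\rangle. \tag{A2}$$

Since $W$ is $\tau$ times a gradient, $W'\tau$ is symmetric, and so is $P\tau$. Thus $W'-P$ has real eigenvalues, and

$$\mathrm{Tr}(W'^2)\ge2\,\mathrm{Tr}(W'P)-\mathrm{Tr}(P^2).$$

Differentiate the definition of $W$ and pair it with $P$. Then differentiate (A1) and pair it with $P^2$. Integration by parts gives

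$$\langle\mathrm{Tr}(W'P)\rangle=\mathcal V+\langle I_1\rangle,\qquad I_1=\partial_kH_{ij}\,\partial_jP_{ki},$$

$$\langle\mathrm{Tr}(P^2)\rangle=\mathcal V+\langle I_2\rangle,\qquad I_2=\partial_k\tau_{ij}\,\partial_j(P^2)_{ki}.$$

It remains to show that $2I_1-I_2\ge0$. Both terms are invariant under linear changes of coordinates, so we may take $\tau=\mathsf I$ at the point considered. Put

$$c_{jki}=\partial_jP_{ki},\qquad s_{jki}=(\partial_j\tau_{ka})\,g_{ai}.$$

Both tensors are symmetric in their first two indices, and $c-s=g'''$ is totally symmetric. Write $(s,c)=s_{ijk}c_{ijk}$ and $[s,c]=s_{ijk}c_{ikj}$. The product rule gives

$$I_1=[c,c]+(s,c),\qquad I_2=(s,c)+[s,c].$$

The symmetry of $c-s$ gives $(s,c)-[s,c]=(c,c)-[c,c]$. Therefore

$$2I_1-I_2=(c,c)+[c,c]=\tfrac12\sum_{ijk}(c_{ijk}+c_{ikj})^2\ge0,$$

which proves (A2).

*Pairing with $U$.* For a constant vector $b$, two integrations by parts give

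$$\langle(w-b\cdot\nabla V)^2\rangle=\langle\mathrm{Tr}(W'^2)\rangle+\langle(W-b)^TV''(W-b)\rangle\ge\mathcal V.$$

By (A1), $\langle\mathrm{Tr}(V''\tau)\rangle=\langle x\cdot\nabla V\rangle=n$. Write $U''=V''^{1/2}OV''^{1/2}$ with $\|O\|\le1$. The Cauchy–Schwarz inequality then yields

$$|\langle Uw\rangle|=|\langle\mathrm{Tr}(U''H)\rangle|\le\sqrt{n\mathcal V}\le\sqrt{n\,\langle(w-b\cdot\nabla V)^2\rangle}. \tag{A3}$$

*Density.* The operator $\mathcal L$ is the non-negative weighted Laplacian of the metric $\tau^{-1}$, which is complete because $\tau$ is bounded. So $\mathcal L^2$ is essentially self-adjoint. The same holds for $\mathcal L^2-\mathcal L$, since $\mathcal L$ has relative bound zero with respect to $\mathcal L^2$.

A function in $L^2(e^{-V})$ orthogonal to every $w$ is therefore a limit of test functions $g$ for which $w\to0$. Along this sequence $\langle\mathrm{Tr}[(\tau g'')^2]\rangle=\langle gw\rangle\to0$, so the limit is affine. Hence the inequality between the two ends of (A3) extends to every $w\in L^2(e^{-V})$ orthogonal to the affine functions.

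With $b=\Sigma a$, the function $w=b\cdot\nabla V-a\cdot x$ is of this kind. Substituting it proves the lemma. ∎

**Lemma A2.** *Let $f=e^{-\psi}$ be a log-concave density on $\mathbb R^M$ with covariance $\Sigma$. For every $v$,*

$$\int|\partial_vf|\le2\sqrt{(M+1)\,v^T\Sigma^{-1}v}.$$

*Here $\partial_v=v\cdot\nabla$, and the left side is a total variation if $f$ has jumps.*

*Proof.* The function $\psi$ is almost everywhere an increasing limit of maxima of finitely many affine functions, each maximum growing linearly at infinity. The normalised densities converge in $L^1$, their covariances converge, and total variation is lower semicontinuous. We may therefore assume $\psi=\max_j\ell_j$, with finitely many distinct affine $\ell_j$. Let $\pi_j$ be the probability under $f$ that $\ell_j$ is the largest.

Fix a smooth convex $\chi$ with bounded second derivative, such that $\chi(y)=0$ for $y\le0$ and $\chi(y)\ge y-1$ everywhere. On $\mathbb R^{M+1}$ take the probability density proportional to $e^{-V_\eta}$, where

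$$V_\eta(x,t)=t+\sum_j\chi_j+\eta(|x|^2+t^2),\qquad\chi_j=\chi\!\left(\frac{\ell_j(x)-t}{\eta}\right).$$

For $\eta\le1/4$, the function $(1+\sum\chi_j)e^{-V_\eta}$ is at most $4e^{-\psi-|t-\psi|}$. By dominated convergence, as $\eta\to0$ the moments converge to those of the density $e^{-t}$ on $t>\psi(x)$, whose $x$-marginal is $f$. The same domination gives $\mathrm{Cov}(\chi_j,x)\to0$.

Put $\pi_j^\eta=-\langle\partial_t\chi_j\rangle$. Where $\ell_j$ is the unique maximum, substitute $t=\psi(x)-\eta y$. Since $\int\chi'e^{-\chi}dy=1$, Fatou's lemma gives $\liminf\pi_j^\eta\ge\pi_j$. The identity $\langle\partial_tV_\eta\rangle=0$ gives $\sum_j\pi_j^\eta=1+2\eta\langle t\rangle\to1$. Hence $\pi_j^\eta\to\pi_j$.

Apply Lemma A1 with $a=(\Sigma^{-1}v,0)$ and $U=\sum c_j\chi_j$, where $|c_j|\le1$. The covariance matrix times $a$ tends to $(v,\beta)$ for some number $\beta$. In the limit,

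$$\sum_jc_j\pi_j(\partial_v\ell_j-\beta)\le\sqrt{(M+1)\,v^T\Sigma^{-1}v}.$$

Let $c_j$ be the indicator of $\partial_v\ell_j>0$, minus its mean under $\pi$. Then $\beta$ drops out. Since $\sum\pi_j\partial_v\ell_j=0$, the left side equals $\frac12\sum\pi_j|\partial_v\ell_j|=\frac12\int|\partial_vf|$. ∎

To bound $d_1$, take $\mathsf A=\mathsf I$ and a unit vector $v$. Removing the noise orthogonal to $v$ can only increase $v^T\mathsf Dv$. On each line parallel to $v$, the density $p$ is a superposition of indicators of intervals, with total weight half its variation on that line.

Let $\gamma$ and $\mathcal N$ be the standard normal density and distribution function. The smoothed indicator of $[0,l]$ is $g(y)=\mathcal N(y)-\mathcal N(y-l)$. For $y\le l/2$ we have $0\le g'\le\gamma$, and

$$g'/g=-\langle\xi\mid y-l<\xi<y\rangle\le-\langle\xi\mid\xi<y\rangle=\gamma/\mathcal N .$$

By symmetry about $l/2$,

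$$\int\frac{g'^2}{g}\le2\int\frac{\gamma^2}{\mathcal N}=2\,\mathrm{Cov}\big(\xi,\ln\mathcal N(\xi)\big)\le2,$$

because $-\ln\mathcal N(\xi)$ is a unit exponential. The functional $\int g'^2/g$ is convex and homogeneous of degree one. It follows that $v^T\mathsf Dv\le\int|\partial_vp|\le2\sqrt{M+1}\,\epsilon_1$. ∎

## Appendix B: Proof that $\mathrm{Tr}(\Omega\mathsf J)\le400\sqrt{M\,\mathrm{Tr}(\Omega\Sigma^{-1})}$

Summing the one-direction bound over a basis would lose a factor of up to $\sqrt M$. We instead study how much a density overlaps a randomly shifted copy of itself. Large Fisher information forces the overlap to be small (§B1). On the other hand, a differential inequality shows that the overlap is large for a certain class of shifts (§B2), and a gaussian shift is usually close to one in that class (§B3).

We may choose coordinates with $\Omega=2\mathsf I$. We may also assume that $p$ is centred and compactly supported, since the general case follows by restricting $p$ to large balls and using Fatou's lemma. Split the noise into two halves, and put

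$$f=p*\gamma_{\mathsf I}=e^{-\psi},\qquad q=f*\gamma_{\mathsf I}.$$

Marginals of log-concave functions are log-concave (Prékopa 1973), and $\mathsf I-\psi''$ is a posterior covariance. Hence $0\preceq\psi''\preceq\mathsf I$. Moreover $\psi$ is analytic and equals $|y|^2/2+O(1+|y|)$, so it is strictly convex. Define

$$G(v)=-\ln\int\min\{f(y+v),f(y-v)\}\,dy,$$

$$\Gamma(z)=\sup_\lambda\left[\lambda\cdot z-\ln\int e^{\lambda\cdot y}f(y)\,dy\right].$$

The function $\Gamma$ is finite, smooth and convex, with minimum $\Gamma(0)=0$. Its Hessian at $z$ is the inverse covariance of the tilted density, proportional to $e^{\lambda\cdot y}f$, whose mean is $z$.

### B1 Information and Overlap

**Lemma B1.** $\ \mathrm{Tr}\,\mathsf J(q)\le4\,\langle G(\xi/\sqrt2)\rangle$.

The proof uses the Prékopa–Leindler inequality in the manner of Maurey (1991) and Bobkov & Ledoux (2000).

*Proof.* For $t>\min\psi$, put

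$$\zeta(y,t)=-\ln\Pr[\psi(y+\xi)\le t],\qquad u=\nabla_y\zeta .$$

Then $e^{-t-\zeta}$ is a probability density in $(y,t)$ with $y$-marginal $q$. By Cauchy–Schwarz,

$$\mathrm{Tr}\,\mathsf J(q)\le\mathcal U\equiv\int|u|^2e^{-t-\zeta}.$$

Realise $\xi/\sqrt2$ as $(\xi_1-\xi_2)/2$, with $\xi_1,\xi_2$ independent and standard. After a translation, the overlap is $\int\min\{f(y+\xi_1),f(y+\xi_2)\}\,dy$. The minimum is the integral of $e^{-t}$ over those $t$ that exceed both values of $\psi$. Hence

$$\langle e^{-G(\xi/\sqrt2)}\rangle=\int e^{-t-2\zeta}. \tag{B1}$$

The function $\zeta$ is non-negative and jointly convex, with $\nabla_y^2\zeta\preceq\mathsf I$. Thus

$$\zeta(y+e,t)\le\zeta(y,t)+u\cdot e+\tfrac12|e|^2. \tag{B2}$$

Taking $e=-u$ gives $\zeta\ge|u|^2/2$.

Now take two points $z_0,z_1$ of $(y,t)$-space, and let $z_\delta=(1-\delta)z_0+\delta z_1$ with $0<\delta<1$. Shift their $y$-components by $-\delta e$ and $(1-\delta)e$ respectively, where $e=u_0-u_1$. This leaves $z_\delta$ unchanged, so convexity and (B2) give

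$$\zeta(z_\delta)\le(1-\delta)\zeta_0+\delta\zeta_1-\tfrac12\delta(1-\delta)|u_0-u_1|^2 .$$

Using $\zeta_1\ge|u_1|^2/2$ and $|u_0-u_1|^2+|u_1|^2\ge|u_0|^2/2$, we obtain

$$\zeta(z_\delta)\le(1-\delta)\left(\zeta_0-\tfrac14\delta|u_0|^2\right)+2\delta\zeta_1 .$$

The Prékopa–Leindler inequality, followed by Jensen's, now gives

$$1\ge\left(\int e^{-t-\zeta+\delta|u|^2/4}\right)^{1-\delta}\left(\int e^{-t-2\zeta}\right)^{\delta}\ge e^{\delta(1-\delta)\mathcal U/4}\left(\int e^{-t-2\zeta}\right)^{\delta}.$$

Take logarithms, divide by $\delta$, and let $\delta\to0$. The right side of (B1) is then at most $e^{-\mathcal U/4}$. Jensen's inequality gives $\langle G(\xi/\sqrt2)\rangle\ge\mathcal U/4$. ∎

### B2 Overlap under a Finite Shift

**Lemma B2.** *For every $v$ and every $\rho>1$,*

$$G(v)\le\Gamma(\rho v)+\Gamma(-\rho v)+\frac{12(M+1)}{(\rho-1)^2}.$$

*Proof.* Let $v\ne0$ and $n=M+1$. For $s\ge0$ and real $r$, define

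$$\psi_s(y)=\max\{\psi(y+sv),\psi(y-sv)\},$$

$$\Phi(s,r)=\sup_\lambda\left[r\,\lambda\cdot v-\ln\int e^{\lambda\cdot y-\psi_s(y)}dy\right].$$

Then $\Phi(0,r)=\Gamma(rv)$, and the choice $\lambda=0$ shows that $\Phi(1,0)\ge G(v)$.

Since $e^{-\psi_s}$ is positive with gaussian tails, there is a unique maximiser $\lambda$, and it is continuous in $(s,r)$. The density proportional to $e^{\lambda\cdot y-\psi_s}$ is log-concave with mean $rv$. Call its covariance $\Sigma_{s,r}$.

For $s>0$, strict convexity shows that the two terms in $\psi_s$ agree at no more than one point of each line parallel to $v$. Away from this null set, $|\partial_s\psi_s|=|\partial_v\psi_s|$. We may therefore differentiate under the integral. With expectations taken in the tilted density,

$$\Phi_s=\langle\partial_s\psi_s\rangle,\qquad\Phi_r=\lambda\cdot v,\qquad\Phi_{rr}=v^T\Sigma_{s,r}^{-1}v .$$

Lemma A2, applied to that density, bounds $\langle|\partial_v\psi_s-\lambda\cdot v|\rangle$ by $2\sqrt{n\Phi_{rr}}$. Hence

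$$\Phi_s\le2\sqrt{n\,\Phi_{rr}}+|\Phi_r| . \tag{B3}$$

This inequality involves $\Phi$ alone, so we need no separate estimate of how the covariance changes with $s$.

On the region $0\le s\le1$, $|r|<\rho-s$, compare $\Phi$ with

$$\Psi=\Gamma(\rho v)+\Gamma(-\rho v)+6n(s+\eta)^2\left(b_+^{-2}+b_-^{-2}\right),$$

where $b_\pm=\rho-s\pm r$ and $\eta>0$. We have

$$\Psi_s=12n(s+\eta)\left(b_+^{-2}+b_-^{-2}\right)+12n(s+\eta)^2\left(b_+^{-3}+b_-^{-3}\right).$$

The first term exceeds $2\sqrt{n\Psi_{rr}}=12n(s+\eta)(b_+^{-4}+b_-^{-4})^{1/2}$, and the second exceeds $|\Psi_r|$. So $\Psi$ satisfies the strict reverse of (B3).

At $s=0$ we have $\Phi<\Psi$, because $\Gamma$ is convex and non-negative. At the sides of the region $\Psi\to\infty$, while $\Phi$ stays bounded. If $\Phi$ ever reached $\Psi$, it would therefore do so at a first $s>0$ and an interior $r$. At that point

$$\Phi_r=\Psi_r,\qquad\Phi_{rr}\le\Psi_{rr},\qquad\Phi_s\ge\Psi_s,$$

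which contradicts (B3). Thus $\Phi(1,0)<\Psi(1,0)$, and we let $\eta\to0$. ∎

### B3 Gaussian Shifts

We use the following result of Letwin (2026, Theorem 1.2 and the proof of Theorem 1.1). If $\tilde y$ is log-concave with zero mean and unit covariance, then for every vector $e$,

$$\left\|\langle(e\cdot\tilde y)\,\tilde y\tilde y^T\rangle\right\|_{\rm HS}\le\sqrt8\,|e|, \tag{B4}$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. This makes $\Gamma$ strongly self-concordant, up to a constant, in the sense of Laddha, Lee & Vempala (2020). The idea of integrating such bounds in the metric $\Gamma''$ comes from Eldan & Klartag (2011). Klartag & Lehec (2026) give a different, stochastic, route to the slicing theorem.

**Lemma B3.** *Let $\phi(z)=\Gamma(\rho z/\sqrt2)+\Gamma(-\rho z/\sqrt2)$, and let $z=z(\xi)$ minimise $\phi(z)+|\xi-z|^2/2$. Then*

$$\langle\phi(z)+|\xi-z|^2\rangle\le5\rho^2\,\mathrm{Tr}\,\Sigma^{-1}.$$

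*Proof.* First take $H=\Gamma''$. Differentiating the inverse covariance gives

$$H^{-1/2}(\partial_eH)H^{-1/2}=-\langle(H^{1/2}e\cdot\tilde y)\,\tilde y\tilde y^T\rangle,$$

where $\tilde y$ is the standardised tilted vector. By (B4), for every $Q\succeq0$,

$$|\mathrm{Tr}(Q\,\partial_eH)|\le\left[8\,e^THe\;\mathrm{Tr}(QHQH)\right]^{1/2}. \tag{B5}$$

This property of a Hessian is preserved by linear changes of variable. It is also preserved by sums, by Cauchy–Schwarz and the inequality $\mathrm{Tr}(QH_1QH_2)\ge0$. It therefore holds for $H=\phi''$, which is the meaning of $H$ from now on.

Put $\kappa(z)^2=\mathrm{Tr}[H(\mathsf I+H)^{-1}]$. Then $\partial_e\kappa^2=\mathrm{Tr}(Q\,\partial_eH)$ with $Q=(\mathsf I+H)^{-2}$. Since $y/(1+y)^3\le4/27$ for $y\ge0$, we have $\mathrm{Tr}(QHQH)\le4\kappa^2/27$. So (B5) gives

$$|\partial_e\kappa|\le c\,(e^THe)^{1/2},\qquad c=\sqrt{8/27}.$$

Integrate along the segment from 0 to $z$, using $\int_0^1z^TH(sz)z\,ds=z\cdot\nabla\phi(z)$. This yields

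$$\kappa(z)\le\kappa(0)+c\sqrt{z\cdot\nabla\phi(z)}. \tag{B6}$$

The minimiser satisfies $\xi-z=\nabla\phi(z)$. As a function of $\xi$, this vector has Jacobian $H(\mathsf I+H)^{-1}$. Gaussian integration by parts gives

$$\mathcal X^2\equiv\langle z\cdot\nabla\phi(z)+|\xi-z|^2\rangle=\langle\xi\cdot(\xi-z)\rangle=\langle\kappa(z)^2\rangle\le M .$$

Taking the root mean square of (B6) gives $\mathcal X\le\kappa(0)+c\mathcal X$. Hence $\mathcal X^2\le(1-c)^{-2}\kappa(0)^2\le5\kappa(0)^2$.

Finally, $\phi(z)\le z\cdot\nabla\phi(z)$ by convexity, and

$$\kappa(0)^2\le\mathrm{Tr}\,H(0)=\rho^2\,\mathrm{Tr}(\Sigma+\mathsf I)^{-1}\le\rho^2\,\mathrm{Tr}\,\Sigma^{-1}.\qquad∎$$

### B4 Completion of the Proof

To pass from the shift $z$ to the shift $\xi$ we use a smoother measure of overlap,

$$B(v)=-\ln\int\sqrt{f(y+v)f(y-v)}\,dy .$$

The geometric mean of two densities is also the geometric mean of their minimum and maximum, and the maximum has integral at most 2. Cauchy–Schwarz then gives

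$$0\le B\le G\le2B+\ln2 .$$

The Hessian of $B$ is an average of $\psi''$ minus a covariance, so $B''\preceq\mathsf I$. Together with $B\ge0$, this gives $|\nabla B|^2\le2B$. Hence $B(v)\le2B(v')+|v-v'|^2$ for all $v,v'$.

Take $v=\xi/\sqrt2$ and $v'=z/\sqrt2$. Lemmas B2 and B3 give

$$\langle B(\xi/\sqrt2)\rangle\le10\rho^2\,\mathrm{Tr}\,\Sigma^{-1}+\frac{24(M+1)}{(\rho-1)^2}.$$

Write $S=\mathrm{Tr}(\Omega\Sigma^{-1})=2\,\mathrm{Tr}\,\Sigma^{-1}$. By Lemma B1,

$$\mathrm{Tr}[\Omega\,\mathsf J(q)]\le80\rho^2S+\frac{384(M+1)}{(\rho-1)^2}+8\ln2 .$$

Apply this to a product of $l$ copies of $p$. The left side, $S$ and $M$ are all multiplied by $l$. Dividing by $l$ and letting $l\to\infty$ leaves

$$\mathrm{Tr}[\Omega\,\mathsf J(q)]\le80\rho^2S+\frac{384M}{(\rho-1)^2}. \tag{B7}$$

If $\sqrt{M/S}\le400$, then (7) follows from the trivial bound $\mathrm{Tr}[\Omega\,\mathsf J(q)]\le M$. Otherwise choose $\rho^2=2\sqrt{M/S}$, so that $\rho>28$. The right side of (B7) is then at most

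$$\left[160+192\,(28/27)^2\right]\sqrt{MS}<400\sqrt{MS}.$$

This proves Theorem 2, and completes the proof of Theorem 1. ∎

## References

Aras E., Lee K.-Y., Pananjady A., Courtade T.A., 2019, arXiv:1902.08582

Bartlett D.J., Desmond H., 2023, arXiv:2309.00948

Bobkov S.G., Ledoux M., 2000, Geom. Funct. Anal., 10, 1028

Chernoff P.R., 1973, J. Funct. Anal., 12, 401

Cordero-Erausquin D., Klartag B., 2015, J. Funct. Anal., 268, 3834

Eldan R., Klartag B., 2008, J. Funct. Anal., 254, 2275

Eldan R., Klartag B., 2011, Contemp. Math., 545, 55

Eskenazis A., Giannopoulos A., Tziotziou N., 2026, arXiv:2605.02747

Fathi M., 2019, Ann. Probab., 47, 2172

Gull S.F., 1989, in Skilling J. (ed.), Maximum Entropy and Bayesian Methods, Kluwer, 511

Han B.-X., Zhu Z.-N., 2026, arXiv:2611.40681

Heavens A.F., 2016, arXiv:1606.06455

Heavens A.F., Seikel M., Nord B.D., Aich M., Bouffanais Y., Bassett B.A., Hobson M.P., 2014, arXiv:1404.2854 (H14)

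Kelly B.C., 2007, ApJ, 665, 1489

Klartag B., 2013, arXiv:1309.2767

Klartag B., Lehec J., 2024, arXiv:2412.15044

Klartag B., Lehec J., 2026, arXiv:2611.32328

Laddha A., Lee Y.T., Vempala S., 2020, "Strong self-concordance and sampling", Proc. 52nd ACM Symposium on Theory of Computing

Letwin B., 2026, arXiv:2607.24164

Liu Y., Sun Q., Xiong G., 2026, arXiv:2610.10152

March M.C., Trotta R., Berkes P., Starkman G.D., Vaudrevange P.M., 2011, MNRAS, 418, 2308

Maurey B., 1991, Geom. Funct. Anal., 1, 188

OpenAI, 2026a, "The logarithmic Brunn–Minkowski conjecture", preprint, github.com/openai/math

OpenAI, 2026b, "A sharp entropy bound and the simplex inequality for isotropic constants", preprint, github.com/openai/math

Prékopa A., 1973, Acta Sci. Math. (Szeged), 34, 335

Tegmark M., Taylor A., Heavens A., 1997, ApJ, 480, 22
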